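# A SHORT PROOF OF THE DISCREPANCY BOUND FOR INEXACT PARAREAL-IN-TIME KRYLOV SUBSPACE METHODS IN PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reduced Hessian of a linear-quadratic distributed control problem for the heat equation, discretized by finite elements and the backward Euler scheme. Du, Sarkis, Schaerer, and Szyld bounded the error in a product with this matrix when the forward and adjoint solves are replaced by parareal iterations. We give a short, self-contained proof of their theorem. It compares two products of real numbers, for one spatial mode at one time, and it needs no energy estimate. The resulting bound is also sharper, since its constant no longer contains the number of coarse time intervals.

**Key words.** parabolic optimal control, reduced Hessian, inexact Krylov subspace methods, parareal approximation

## 1. Introduction

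Optimal control problems with a quadratic cost and a linear parabolic constraint lead, after discretization in space and time, to saddle point systems

$$
\begin{bmatrix} \mathbf K&0&\mathbf E^T\\ 0&\mathbf G&\mathbf N^T\\ \mathbf E&\mathbf N&0\end{bmatrix}
\begin{bmatrix}\mathbf z\\ \mathbf u\\ \mathbf p\end{bmatrix}
=\begin{bmatrix}\mathbf f_1\\ 0\\ \mathbf f_3\end{bmatrix}
\tag{1.1}
$$

for the state $\mathbf z$, the control $\mathbf u$, and the multiplier $\mathbf p$. Block elimination leaves a system for the control alone, whose matrix is the reduced Hessian

$$
\mathbf H=\mathbf G+\mathbf N^T\mathbf E^{-T}\mathbf K\mathbf E^{-1}\mathbf N. \tag{1.2}
$$

Multiplying by $\mathbf H$ costs one integration forward in time and one backward. Inexact Krylov subspace methods permit both to be approximate. The product $\mathbf H\mathbf s$ may be replaced by $(\mathbf H+\mathbf D)\mathbf s$ as long as the *discrepancy matrix* $\mathbf D$ meets a tolerance, which is relaxed as the outer residual decreases; see [8, 11].

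Du, Sarkis, Schaerer, and Szyld [2] proposed using $n_1$ iterations of the parareal method [6] for the forward solve and $n_2$ for the backward one. Their main result [2, Theorem 3.5] is

$$
\|\mathbf D\|\le 4T\,\frac{\alpha T+\beta}{\gamma}\Big(\hat k\,\rho_{n_1}\rho_{n_2}+\hat k^{1/2}(\rho_{n_1}+\rho_{n_2})\Big)\|\mathbf G\|. \tag{1.3}
$$

Here $T=t_f-t_0$ is the length of the time interval, $\alpha,\beta,\gamma$ are the weights in the cost, $\hat k$ is the number of coarse time intervals, and $\rho_n$ is the convergence factor of $n$ parareal iterations. (The first factor $T$ is printed as $t_l-t_0$ in [2]. We read it as $t_f-t_0$, in agreement with [2, (3.27)].) In the same setting, which we recall in Sections 2 and 3.1, we prove

$$
\|\mathbf D\|\le T\,\frac{\alpha T+\beta}{\gamma}\big(\rho_{n_1}\rho_{n_2}+\rho_{n_1}+\rho_{n_2}\big)\|\mathbf G\|. \tag{1.4}
$$

This implies (1.3), because $\hat k\ge1$.

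The proof in [2] builds on the analysis of parareal preconditioners by Mathew, Sarkis, and Schaerer [7]. It bounds the error in each spatial mode by the maximum of that mode over the coarse times. It then replaces this maximum by a sum, so that the modes can be reassembled into norms of the state. Those norms are bounded by energy estimates, first continuous and then discrete, together with a bound on the temporal mass matrix. Finally, a splitting of $\mathbf D$ into three matrix products combines the estimates.

From that proof we keep the modal expansion and the observation that the error does not grow inside a coarse interval. Our change is to stay in one mode until the end. The maximum of a mode of the state is at most the $L^1$ norm in time of the same mode of the control, by the triangle inequality. This one number bounds both the state and its error at every time. The intermediate result [2, Lemma 3.4], the energy estimates, and the mass matrix bound all become unnecessary, and the matrix splitting becomes an inequality for real numbers. Since no maximum is replaced by a sum over the coarse times, $\hat k$ never enters.

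The convergence of parareal itself is well understood, and we claim nothing new about it. Its modal analysis in the maximum norm is due to Gander and Vandewalle [3], and backward Euler on both levels is treated in [7]; see also the survey [4]. Euclidean norm bounds on the parareal error that are uniform in $\hat k$ can be found in [1, 9, 10], and semilinear problems are studied in [5]. None of these results is assumed below. In particular, we include a proof of the known rate $0.2984\ldots$ for backward Euler.

Section 2 describes the discrete control problem. In Section 3 we define the parareal approximation and prove (1.4). Section 4 contains concluding remarks.

## 2. The parabolic control problem

Let $\Omega$ be an interval or a polygon. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Given $\alpha,\beta\ge0$, $\gamma>0$, and a target $\tilde y$, the problem is to minimize

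$$
\frac\alpha2\int_{t_0}^{t_f}\|z-\tilde y\|_{L^2(\Omega)}^2\,dt+\frac\beta2\|z(t_f)-\tilde y(t_f)\|_{L^2(\Omega)}^2+\frac\gamma2\int_{t_0}^{t_f}\|v\|_{L^2(\Omega)}^2\,dt
$$

subject to $z_t-\Delta z=v$, with homogeneous Dirichlet conditions and a given initial value. The target and the initial value affect only the right-hand side of (1.1), so we take both to be zero.

Let $Y_h\subset H_0^1(\Omega)$ and $V_h\subset L^2(\Omega)$ be finite element spaces for the state and the control, with bases $\{\varphi_i\}$ and $\{\psi_j\}$. In [2] these are the $P_1$ and $P_0$ spaces, but the choice plays no role here. We identify functions with their coefficient vectors and set

$$
(M_h)_{ij}=(\varphi_i,\varphi_j),\quad (A_h)_{ij}=(\nabla\varphi_i,\nabla\varphi_j),\quad (B_h)_{ij}=(\varphi_i,\psi_j),\quad (R_h)_{ij}=(\psi_i,\psi_j).
$$

Since $A_h$ and $M_h$ are symmetric positive definite, $Y_h$ has an $L^2(\Omega)$-orthonormal basis of *modes* $x_1,\dots,x_{\hat q}$ with

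$$
A_hx_q=\lambda_qM_hx_q,\qquad \lambda_q>0 .
$$

Let $\tau=T/\hat l$ and $t_l=t_0+l\tau$. A discrete control $\mathbf v$ takes a value $v_l\in V_h$ on each interval $(t_{l-1},t_l)$. Its state $\mathbf z$ is piecewise linear in time, with nodal values given by the backward Euler scheme

$$
(M_h+\tau A_h)\,z(t_l)=M_h\,z(t_{l-1})+\tau B_hv_l,\qquad 1\le l\le\hat l, \tag{2.1}
$$

and $z(t_0)=0$. We write (2.1) as $\mathbf E\mathbf z+\mathbf N\mathbf v=0$. Thus $\mathbf E$ has diagonal blocks $M_h+\tau A_h$ and subdiagonal blocks $-M_h$, and $\mathbf N=-\tau I\otimes B_h$. The matrices $\mathbf K$ and $\mathbf G=\gamma\tau I\otimes R_h$ represent the cost:

$$
\mathbf y^T\mathbf K\mathbf z=\alpha\int_{t_0}^{t_f}(y(t),z(t))\,dt+\beta\,(y(t_f),z(t_f)), \tag{2.2}
$$

$$
\|\mathbf v\|_{\mathbf G}^2:=\mathbf v^T\mathbf G\mathbf v=\gamma\tau\sum_{l=1}^{\hat l}\|v_l\|_{L^2(\Omega)}^2 . \tag{2.3}
$$

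## 3. Inexact products with the Schur complement

### 3.1. The parareal approximation

Let $\hat l=\hat k\hat m$, $\Delta T=\hat m\tau$, and $T_k=t_0+k\Delta T$ for $0\le k\le\hat k$. The fine and coarse propagators over one coarse interval are

$$
\Phi=\big((M_h+\tau A_h)^{-1}M_h\big)^{\hat m},\qquad \Psi=(M_h+\Delta T A_h)^{-1}M_h .
$$

If $\mathbf E\mathbf z=\mathbf r$, the values $Z_k=z(T_k)$ satisfy $Z_k=\Phi Z_{k-1}+c_k$. Here $c_k$ is the result of the $\hat m$ fine steps across $[T_{k-1},T_k]$, with forcing $\mathbf r$ and starting value zero. Parareal approximates the $Z_k$ by

$$
Z_k^{n+1}=\Psi Z_{k-1}^{n+1}+(\Phi-\Psi)Z_{k-1}^n+c_k,\qquad Z_0^n=0,\quad Z_k^0=0. \tag{3.1}
$$

The approximation $\mathbf E_n^{-1}\mathbf r$ is obtained by running the fine scheme on each interval $[T_{k-1},T_k]$ from the starting value $Z_{k-1}^n$. It is piecewise linear in time and may jump at the interior coarse times, where it has two nodal values. Let $\hat{\mathbf K}$ be the matrix of the form (2.2) on such functions. Continuous functions are included by duplicating their values at these times, and on them $\hat{\mathbf K}$ and $\mathbf K$ give the same form.

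The backward solve is approximated by the transpose of $\mathbf E_{n_2}^{-1}$. The inexact Hessian is therefore

$$
\mathbf H_{n_1,n_2}=\mathbf G+\mathbf N^T\mathbf E_{n_2}^{-T}\hat{\mathbf K}\mathbf E_{n_1}^{-1}\mathbf N,
$$

and the discrepancy matrix of [2, (3.12)] for the product with a unit vector $\mathbf s$ is

$$
\mathbf D=(\mathbf H_{n_1,n_2}-\mathbf H)\,\mathbf s\mathbf s^T. \tag{3.2}
$$

As in [2, (3.14)], we call $\rho_n$ a *convergence factor* for $n$ iterations if, for every right-hand side $\mathbf r$ and every mode $x_q$,

$$
\max_{0\le k\le \hat k}|(Z_k^n-Z_k,x_q)|\le\rho_n\max_{0\le k\le\hat k}|(Z_k,x_q)| . \tag{3.3}
$$

### 3.2. The convergence of the inexact products

We first record the known rate [3, 7]. The proof of the theorem does not use it; it serves only to give $\rho_n$ a numerical value. Let

$$
\kappa=\max_{\xi>0}\frac{1-(1+\xi)e^{-\xi}}{\xi}=0.2984256075\ldots
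$$

The maximum is attained at the positive root $\xi=1.79328\ldots$ of $e^\xi=1+\xi+\xi^2$, where the quotient equals $\xi/(1+\xi+\xi^2)$.

**Lemma 3.1.** *The iteration (3.1) satisfies (3.3) with $\rho_n=\kappa^n$.*

*Proof.* Fix $q$ and let $\xi=\lambda_q\Delta T$. On $x_q$, the propagators $\Phi$ and $\Psi$ act as the numbers $f=(1+\xi/\hat m)^{-\hat m}$ and $g=(1+\xi)^{-1}$, which satisfy $e^{-\xi}\le f\le g<1$. The errors $e_k^n=(Z_k^n-Z_k,x_q)$ obey

$$
e_k^{n+1}=g\,e_{k-1}^{n+1}+(f-g)\,e_{k-1}^n,\qquad e_0^n=0 .
$$

Hence $\varepsilon_n=\max_k|e_k^n|$ satisfies $\varepsilon_{n+1}\le g\,\varepsilon_{n+1}+(g-e^{-\xi})\,\varepsilon_n$, that is,

$$
\varepsilon_{n+1}\le\frac{1-(1+\xi)e^{-\xi}}{\xi}\,\varepsilon_n\le\kappa\,\varepsilon_n .
$$

Since $\varepsilon_0=\max_k|(Z_k,x_q)|$, the result follows. ∎

**Theorem 3.2.** *Consider the discrete problem of Section 2. Let $\rho_{n_1},\rho_{n_2}$ be convergence factors as in (3.3), and set*

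$$
C=T\,\frac{\alpha T+\beta}{\gamma},\qquad \delta=\rho_{n_1}\rho_{n_2}+\rho_{n_1}+\rho_{n_2}.
$$

*Then, for all discrete controls $\mathbf v$ and $\mathbf w$,*

$$
\big|\mathbf w^T(\mathbf H_{n_1,n_2}-\mathbf H)\mathbf v\big|\le C\delta\,\|\mathbf w\|_{\mathbf G}\|\mathbf v\|_{\mathbf G}. \tag{3.4}
$$

*In particular $\|\mathbf D\|\le C\delta\|\mathbf G\|$, so that (1.4) and (1.3) hold.*

*Proof.* Let $\mathbf z=-\mathbf E^{-1}\mathbf N\mathbf v$ and $\hat{\mathbf z}=-\mathbf E_{n_1}^{-1}\mathbf N\mathbf v$, with modal coefficients $z_q(t)=(z(t),x_q)$ and $\hat z_q(t)=(\hat z(t),x_q)$. Put

$$
a_q=\tau\sum_{l=1}^{\hat l}|(v_l,x_q)| .
$$

By the Cauchy–Schwarz inequality, Bessel's inequality, and (2.3),

$$
\sum_qa_q^2\le T\tau\sum_l\sum_q(v_l,x_q)^2\le\frac T\gamma\,\|\mathbf v\|_{\mathbf G}^2. \tag{3.5}
$$

Multiplying (2.1) by $x_q^T$ shows that, within each coarse interval, both $z_q$ and $\hat z_q$ obey the scalar recurrence

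$$
\phi(t_l)=\frac{\phi(t_{l-1})+\tau\,(v_l,x_q)}{1+\tau\lambda_q}.
$$

The denominator exceeds one. Thus $|z_q|$, which starts from zero, grows by at most $\tau|(v_l,x_q)|$ in step $l$. Likewise, $|\hat z_q-z_q|$ does not grow within a coarse interval, and its value at the start of that interval is bounded by (3.3). Both functions are linear between the nodes, so for all $t$,

$$
|z_q(t)|\le a_q,\qquad |\hat z_q(t)-z_q(t)|\le\rho_{n_1}a_q. \tag{3.6}
$$

Define $y_q$, $\hat y_q$, and $b_q$ in the same way from $\mathbf w$ and $n_2$, and let

$$
d_q=\hat y_q\hat z_q-y_qz_q=(\hat y_q-y_q)\,\hat z_q+y_q\,(\hat z_q-z_q).
$$

By (3.6) and its counterpart for $\mathbf w$, for all $t$,

$$
|d_q(t)|\le\big(\rho_{n_2}(1+\rho_{n_1})+\rho_{n_1}\big)\,a_qb_q=\delta\,a_qb_q .
$$

Expanding (2.2) in the orthonormal modes now gives

$$
\big|\mathbf w^T(\mathbf H_{n_1,n_2}-\mathbf H)\mathbf v\big|
=\Big|\sum_q\Big(\alpha\int_{t_0}^{t_f}d_q(t)\,dt+\beta\,d_q(t_f)\Big)\Big|
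\le(\alpha T+\beta)\,\delta\sum_qa_qb_q. \tag{3.7}
$$

By the Cauchy–Schwarz inequality and (3.5), the last sum is at most $(T/\gamma)\|\mathbf w\|_{\mathbf G}\|\mathbf v\|_{\mathbf G}$. This proves (3.4). Taking the supremum over Euclidean unit vectors $\mathbf v,\mathbf w$ gives $\|\mathbf H_{n_1,n_2}-\mathbf H\|\le C\delta\|\mathbf G\|$, and the bound on $\mathbf D$ follows from (3.2) and $\|\mathbf s\mathbf s^T\|=1$. ∎

**Remark 3.3.** The proof uses the iteration (3.1) only through (3.3). The theorem therefore holds for any linear rule that produces starting values $Z_k^n$ satisfying (3.3), with $Z_0^n=0$. For example, the coarse propagator may be changed. If $\rho_n$ is instead a convergence factor for each mode in the Euclidean norm over the coarse times, then (3.3) holds with $\hat k^{1/2}\rho_n$. In that case the theorem gives (1.3) without the factor 4.

**Remark 3.4.** The Richardson iteration displayed in [2, Section 3.1.1], read literally, differs from the standard iteration (3.1). Its correction $Z_k^{n+1}-Z_k^n$ carries the extra factor $(M_h+\Delta TA_h)^{-1}(M_h+\tau A_h)$. By Remark 3.3, the theorem covers this version too, with its own convergence factor. In mode $q$ the correction is damped by

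$$
\omega=\frac{1+\tau\lambda_q}{1+\lambda_q\Delta T}\in[1/\hat m,1].
$$

The proof of Lemma 3.1 then gives $\varepsilon_{n+1}\le(1-\omega+\omega\kappa)\,\varepsilon_n$, so one may take $\rho_n=(1-(1-\kappa)/\hat m)^n$. We claim the rate $\kappa^n$ only for (3.1).

**Remark 3.5.** The tracking cost enters (3.7) only through its total weight $\alpha T+\beta$, and (3.6) holds for both one-sided values at a coarse time. Hence the same proof, with the same constant, applies when the integral in (2.2) is replaced by $\Delta T\sum_{k=1}^{\hat k}(y(T_k),z(T_k))$. This is the variant of the cost considered in [2, Remark 3.6].

## 4. Concluding remarks

For the distributed control problem with backward Euler time stepping, the discrepancy bound of [2] follows from the two scalar inequalities (3.6) and a sum over the modes. The tracking term, the terminal term, and the nonsymmetric case $n_1\ne n_2$ are all handled by the one estimate (3.7).

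For the standard parareal iteration (3.1), Lemma 3.1 and Theorem 3.2 together give

$$
\|\mathbf D\|\le3\,T\,\frac{\alpha T+\beta}{\gamma}\,\kappa^{\min\{n_1,n_2\}}\,\|\mathbf G\| .
$$

A tolerance $\|\mathbf D\|\le\eta\|\mathbf G\|$ set by the outer Krylov method is therefore met as soon as $n_1,n_2\ge\log(3C/\eta)/\log(1/\kappa)$. This number is independent of the spatial mesh, the fine time step, and the number of coarse intervals.
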